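\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vp}{\boldsymbol{p}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vl}{\boldsymbol{\lambda}}
\newcommand{\vf}{\boldsymbol{f}}
\newcommand{\vF}{\boldsymbol{F}}
\newcommand{\Ef}{E_{\vf}}
\newcommand{\EF}{E_{\vF}}
\DeclareMathOperator{\coeff}{coeff}
\DeclareMathOperator{\discr}{discr}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
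\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title[Elimination Ideals of Likelihood Equations]{A Short Proof of the
Structure Theorem for Elimination Ideals of Likelihood Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tang, de Wolff and Zhao described how the sum of the data enters the
coefficients of the generator of the radical elimination ideal of Lagrange
likelihood equations. Their theorem assumes that the equations are general
zero-dimensional and that two elimination ideals are principal. We prove it by
two substitutions and a count of roots at one data vector. Under the same
assumptions, we show that the polynomial cofactor in their statement is a
constant, and that the sum of the data never divides the generator, which they
had observed in examples.
\end{abstract}

\maketitle

\section{Introduction}

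In \emph{maximum likelihood estimation} for a discrete algebraic model, the
critical points of the likelihood function are algebraic functions of the
data. This note concerns the following question about them:
\begin{quote}
\emph{How does the sample size enter the equation satisfied by one coordinate
of a critical point?}
\end{quote}
The critical points are found from the \emph{Lagrange likelihood equations}
$\vf$; see \eqref{eq:lle} and \cite{HKS05,GR14,RT17}. Their unknowns are
probabilities $p_0,\dots,p_n$ and Lagrange multipliers, and their parameters
are the data $\vu=(u_0,\dots,u_n)$. The sample size is $S=u_0+\dots+u_n$. The
equation in question is a generator $\Ef$ of
$\sqrt{\langle\vf\rangle\cap\Q[\vu,p_0]}$. Its discriminant is used to classify
data by the number of real critical points \cite{RT17}. The other ingredient of
that classification, the nonproperness set, is studied in \cite{TXZ26}.

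Tang, de Wolff and Zhao answered the question in \cite[Theorem~4.2]{TWZ18}, and
used the answer to speed up the interpolation of $\Ef$. They introduced a
\emph{scaled system} $\vF$ in the variables $x_i=Sp_i$, with its own generator
$\EF(\vu,x_0)$. Suppose that $\vf$ is general zero-dimensional and that both
elimination ideals are principal. Their theorem says that
\begin{equation}\label{eq:intro}
\EF(\vu,Sp_0)\;=\;C(\vu)\,S^{t-\ell}\,\Ef(\vu,p_0)
\end{equation}
for an integer $t>0$ and a polynomial $C(\vu)$ not divisible by $S$, and it
gives the resulting formula for the coefficients of $\Ef$. Here $\ell=1$ if $S$
divides $\Ef$, and $\ell=0$ otherwise.

The proof in \cite{TWZ18} is the only earlier one we know. It follows the
solution sets through the scaling map and a projection, including over the
hyperplane $S=0$, where the scaling degenerates. This shows that $\Ef$ divides
$\EF(\vu,Sp_0)$. The quotient is then controlled by computing the degrees of
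both generators. The argument takes six lemmas on the scaled system. The degree
computation rests on a specialization theorem for Gr\"obner bases and a
parametric Shape Lemma, quoted as Propositions~3.2 and~3.6 in \cite{TWZ18}.

Our \textbf{goal} is a proof without these tools. The idea is that the scaling
can be undone once $S$ is inverted. The substitutions $\vx=S\vp$ and
$\vp=\vx/S$ therefore give two divisibilities,
\[
\Ef\ \mid\ \EF(\vu,Sp_0)\ \mid\ S^r\Ef\qquad\text{for large } r,
\]
which force the quotient to be a constant times a power of $S$. The scaled
system and the first divisibility are from \cite{TWZ18}, and the underlying
principle, that elimination commutes with localization, is standard. Our
\textbf{contributions}, all under the hypotheses above, are the following.
\begin{enumerate}
\item We give a short proof of the full theorem, which also shows that
$C(\vu)$ in \eqref{eq:intro} is a constant; see Theorem~\ref{th:main}. The
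whole proof consists of Lemma~\ref{lm:degree} and Section~\ref{sec:proof}. From
elimination theory it uses only the Closure Theorem for a finite set.
\item We prove that $\ell=0$, which is reported in \cite[Section~4.1]{TWZ18} as
an unproved observation, and we express $t$ in terms of $\Ef$ and the model;
see Proposition~\ref{pro:exponents}. The proof of the theorem does not depend
on this.
\end{enumerate}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:gzd} computes the
degree of $\Ef$. In Section~\ref{sec:structure} we state, illustrate and prove
the theorem, and then turn to its exponents and to discriminants.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Bold letters stand for tuples. For a polynomial $h$ and a variable $z$, we
write $\deg(h,z)$ for the degree in $z$ and $\coeff(h,z^k)$ for the coefficient
of $z^k$. The symbol $\cV(\cdot)$ always denotes the set of complex zeros.
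Throughout, $S=u_0+\dots+u_n$. Being linear, $S$ is prime in each polynomial
ring in which we use it.

\subsection{Elimination Theory}
We quote two textbook facts. Only the first is needed for the main theorem.

\begin{proposition}\label{pro:textbook}
Let $\K$ be a subfield of $\C$, and let $J\subseteq\K[\vz]=\K[z_1,\dots,z_m]$
be an ideal.
\begin{enumerate}
\item If $\cV(J)$ is finite, then $\cV(J\cap\K[z_1])\subseteq\C$ is the set of
first coordinates of its points.
\item Every polynomial in $\K[\vz]$ that vanishes on $\cV(J)$ lies in
$\sqrt J$.
\end{enumerate}
\end{proposition}

For $\K=\C$ these are the Closure Theorem, applied to a finite set, and the
Nullstellensatz \cite[Chapters~3 and~4]{CLO15}. To pass to a subfield, expand
coefficients in a $\K$-basis of $\C$: a complex polynomial lies in $J\,\C[\vz]$
exactly when all its components lie in $J$.

\subsection{Algebraic Statistics}
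We use the setting of \cite[Section~2.3]{TWZ18}. Let
$g_1,\dots,g_s\in\Q[p_0,\dots,p_n]$ be homogeneous polynomials of positive
degree that define an irreducible, generically reduced variety of
codimension~$s$. The \emph{algebraic statistical model} $\cM$ consists of the
points of this variety whose coordinates are positive and sum to one.

\begin{definition}[Lagrange Likelihood Equations]
The system $\vf=(f_0,\dots,f_{n+s+1})$ in $\Q[\vu,\vp,\vl]$, where
$\vl=(\lambda_1,\dots,\lambda_{s+1})$, is given by
\begin{equation}\label{eq:lle}
\begin{aligned}
f_i&=p_i\Bigl(\lambda_1+\sum_{j=1}^s
   \frac{\partial g_j}{\partial p_i}\,\lambda_{j+1}\Bigr)-u_i
   &&(0\le i\le n),\\
f_{n+j}&=g_j(\vp)&&(1\le j\le s),\\
f_{n+s+1}&=p_0+\dots+p_n-1.
\end{aligned}
\end{equation}
Its number of complex solutions $(\vp,\vl)$ for generic data is the
\emph{ML-degree} $N$ of $\cM$.
\end{definition}

\section{General Zero-dimensional Systems}\label{sec:gzd}

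\begin{definition}[{\cite[Definition~3.5]{TWZ18}}]\label{def:gzd}
The system $\vf$ is \emph{general zero-dimensional} if $N>0$ and there is a
variety $V\subsetneq\C^{n+1}$ such that, for every $\vb\in\C^{n+1}\setminus V$,
the equations $\vf(\vb,\vp,\vl)=0$ have exactly $N$ distinct solutions, and
their $p_0$-coordinates are pairwise different.
\end{definition}

This hypothesis is used only in the next lemma. We apply the classical device
of a generic point: substituting algebraically independent numbers for $\vu$ is
a field isomorphism, so no specialization theorem is required.

\begin{lemma}\label{lm:degree}
If $\vf$ is general zero-dimensional and
$\sqrt{\langle\vf\rangle\cap\Q[\vu,p_0]}=\langle\Ef\rangle$, then $\Ef\neq0$
and $\deg(\Ef,p_0)=N$.
\end{lemma}

\begin{proof}
Countably many proper subvarieties cannot cover $\C^{n+1}$, so some
$\vb\notin V$ has algebraically independent coordinates over $\Q$. Regard
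$\K=\Q(\vu)$ as a subfield of $\C$ via $\vu\mapsto\vb$, and let $J$ be the
ideal generated by $\vf$ in $\K[\vp,\vl]$.

The ideal $\sqrt{J\cap\K[p_0]}$ contains $\Ef$. If $h$ is any of its elements,
then clearing denominators gives a nonzero $a\in\Q[\vu]$ with
$ah\in\sqrt{\langle\vf\rangle\cap\Q[\vu,p_0]}$, so $\Ef$ divides $h$ in
$\K[p_0]$. Thus $\Ef$ generates this radical ideal, which has exactly $N$
complex zeros by Proposition~\ref{pro:textbook}(1). Hence $\Ef$ is a nonzero
squarefree element of $\K[p_0]$ with $N$ distinct roots. In characteristic zero
such a polynomial has degree $N$.
\end{proof}

\section{The Structure Theorem}\label{sec:structure}

\subsection{Main Theorem}

\begin{definition}[Scaled Likelihood Equations {\cite[Section~4.1]{TWZ18}}]
The system $\vF$ in $\Q[\vu,\vx,\vl]$ consists of the numerators of the
rational functions $f_i(\vu,\vx/S,\vl)$, that is,
\begin{equation}\label{eq:scaled}
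F_i(\vu,\vx,\vl)\;=\;S^{e_i}f_i(\vu,\vx/S,\vl),\qquad e_i\ge1 .
\end{equation}
Here $e_0=\dots=e_n=\max_j\deg(g_j)$, $e_{n+j}=\deg(g_j)$ for $1\le j\le s$,
and $e_{n+s+1}=1$. In particular $F_{n+j}=g_j(\vx)$ and
$F_{n+s+1}=x_0+\dots+x_n-S$.
\end{definition}

\begin{remark}
Our proofs work for any positive $e_0,\dots,e_n$ that clear the denominators,
so the fractions may also be taken in lowest terms. The expanded formula for
$F_0,\dots,F_n$ printed in \cite{TWZ18} omits a factor $x_i$ in the derivative
terms. We follow the definition by numerators given there, as does the
four-sided die example of that paper.
\end{remark}

\begin{theorem}[Main Theorem; cf.\ {\cite[Theorem~4.2]{TWZ18}}]\label{th:main}
Let $\cM$ be a model of ML-degree $N$, with systems $\vf$ and $\vF$ as above.
Suppose that
\begin{enumerate}
\item $\vf$ is general zero-dimensional, and
\item there are polynomials $\Ef$ and $\EF$ with
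\[
\sqrt{\langle\vf\rangle\cap\Q[\vu,p_0]}=\langle\Ef\rangle,\qquad
\sqrt{\langle\vF\rangle\cap\Q[\vu,x_0]}=\langle\EF\rangle .
\]
\end{enumerate}
Put $\ell=1$ if $S\mid\Ef$, and $\ell=0$ otherwise. Then there are an integer
$t>0$ and a constant $C\in\Q\setminus\{0\}$ such that
\begin{equation}\label{eq:main1}
\EF(\vu,Sp_0)\;=\;C\,S^{t-\ell}\,\Ef
\end{equation}
and
\begin{equation}\label{eq:main2}
\Ef\;=\;\sum_{k=0}^N B_k(\vu)\,S^{k-t+\ell}\,p_0^k,\qquad
B_k=\frac{\coeff(\EF,x_0^k)}{C}\in\Q[\vu].
\end{equation}
\end{theorem}

This contains the theorem of \cite{TWZ18}. There the elimination ideals
themselves are assumed principal, which implies (2), and $C$ is only required
to lie in $\Q[\vu]\setminus\langle S\rangle$.

The exponents can be made explicit. Put $\delta=1$ if $S\mid\EF$, and
$\delta=0$ otherwise. Let $\alpha_k$ be the multiplicity of the factor $S$ in
$\coeff(\Ef,p_0^k)$, with $\alpha_k=\infty$ for a zero coefficient. Finally,
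consider the cone
\[
Y\;=\;\cV(g_1,\dots,g_s,\;p_0+\dots+p_n)\;\subseteq\;\C^{n+1}.
\]

\begin{proposition}\label{pro:exponents}
Under the hypotheses of Theorem~\ref{th:main},
\begin{enumerate}
\item $\ell=0$;
\item $\delta=1$ if and only if $Y$ contains a point $\vy$ with $y_0\ne0$;
\item $t=\delta+\max_{0\le k\le N}(k-\alpha_k)$.
\end{enumerate}
\end{proposition}

In particular $\alpha_k\ge k-t+\delta$, which is the divisibility exploited by
the algorithm of \cite{TWZ18}. Moreover, $\EF=C\,S^t\Ef(\vu,x_0/S)$ is
determined up to a constant by $\Ef$ and $Y$.

\subsection{Examples}
Both models are taken from \cite[Section~4.1]{TWZ18}.

\begin{example}[Four-Sided Die]
For $g_1=p_0+2p_1+3p_2-4p_3$, the generator computed there is
\[
\Ef=10S^2p_0^3-L_1Sp_0^2+2u_0L_2p_0-24u_0^2,
\]
where $L_1=43u_0+20u_1+15u_2+8u_3$ and $L_2=29u_0+23u_1+21u_2+14u_3$. So
$(\alpha_0,\dots,\alpha_3)=(0,0,1,2)$. Since $(1,-2,1,0)\in Y$, we get
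$\delta=1$ and $t=2$. Up to a constant, therefore,
\[
\EF=S\,\bigl(10x_0^3-L_1x_0^2+2u_0L_2x_0-24u_0^2S\bigr).
\]
This agrees with the result of a second elimination in \cite{TWZ18}.
\end{example}

\begin{example}[Fair Coin]
For $g_1=p_0-p_1$ we have $\Ef=2p_0-1$ and $Y=\{\boldsymbol 0\}$. Hence
$\delta=0$, $t=1$ and $\EF=2x_0-S$ up to a constant.
\end{example}

\subsection{Proof of the Main Theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $G=\EF(\vu,Sp_0)$. By hypothesis (2), there are $m\ge1$ and polynomials
$H_i\in\Q[\vu,\vx,\vl]$ and $h_i\in\Q[\vu,\vp,\vl]$ with
\[
\EF^m=\sum_iH_iF_i\qquad\text{and}\qquad\Ef^m=\sum_ih_if_i .
\]

Substitute $\vx=S\vp$ in the first identity. By \eqref{eq:scaled},
\[
G^m=\sum_iH_i(\vu,S\vp,\vl)\,S^{e_i}f_i .
\]
Thus $G^m\in\langle\vf\rangle\cap\Q[\vu,p_0]$, and so $\Ef\mid G$. Since $S$ is
prime and every $e_i\ge1$, also $S\mid G$.

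Substitute $\vp=\vx/S$ in the second identity and multiply by $S^{rm}$. By
\eqref{eq:scaled},
\[
\bigl(S^r\Ef(\vu,x_0/S)\bigr)^m=\sum_iS^{rm-e_i}h_i(\vu,\vx/S,\vl)\,F_i .
\]
For large $r$, both $S^r\Ef(\vu,x_0/S)$ and the multipliers of the $F_i$ are
polynomials. Then $\EF$ divides $S^r\Ef(\vu,x_0/S)$ in $\Q[\vu,x_0]$, and
setting $x_0=Sp_0$ gives $G\mid S^r\Ef$.

By Lemma~\ref{lm:degree}, $\Ef\ne0$. So $G/\Ef$ is a polynomial that divides
$S^r$, that is, $G=CS^a\Ef$ with $C\in\Q\setminus\{0\}$ and $a\ge0$. As
$S\mid G$, we have $a>0$ or $\ell=1$. Hence $t=a+\ell$ is positive and
\eqref{eq:main1} holds. Comparing the coefficients of $p_0^k$ in
\eqref{eq:main1} gives
\begin{equation}\label{eq:coeff}
\coeff(\EF,x_0^k)\,S^k\;=\;C\,S^{t-\ell}\coeff(\Ef,p_0^k).
\end{equation}
This is \eqref{eq:main2}, because $\deg(\Ef,p_0)=N$ by Lemma~\ref{lm:degree}.
\end{proof}

\subsection{The Exponents}
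The data for which a given $\vp$ is critical form a linear space
\cite[Proposition~2]{HKS05}, and this space contains $\vp$ itself. For part (1)
we use this known fact to move a solution off the hyperplane $S=0$.

\begin{proof}[Proof of Proposition~\ref{pro:exponents}]
Both $\Ef$ and $\EF$ are nonzero, by Lemma~\ref{lm:degree} and
\eqref{eq:main1}.

Part (1): Suppose that $\Ef=SR$, and let $(\vu,\vp,\vl)$ be a point of
$\cV(\vf)$. By \eqref{eq:lle}, it stays in $\cV(\vf)$ when we replace $\vu$ by
$\vu+\varepsilon\vp$ and $\lambda_1$ by $\lambda_1+\varepsilon$. Since
$p_0+\dots+p_n=1$, we obtain
\[
\bigl(S(\vu)+\varepsilon\bigr)\,R(\vu+\varepsilon\vp,\,p_0)=0
\qquad\text{for all }\varepsilon\in\C .
\]
The second factor is therefore the zero polynomial in $\varepsilon$, and
$R(\vu,p_0)=0$. So $R$ vanishes on $\cV(\vf)$.
Proposition~\ref{pro:textbook}(2) gives $SR\mid R$, a contradiction.

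Part (2): Let $\vy\in Y$ with $y_0\neq0$. For $i\le n$ we have
$F_i(\vu,\vx,\boldsymbol0)=-S^{e_i}u_i$. Hence
$(\vu,\gamma\vy,\boldsymbol0)\in\cV(\vF)$ whenever $S(\vu)=0$ and
$\gamma\in\C$. So $\EF$ vanishes on the hyperplane $S=0$ of $\C^{n+2}$, and
$\delta=1$.

Now let $y_0=0$ for all $\vy\in Y$, and suppose that $\EF=SR$. At a point of
$\cV(\vF)$ with $S\neq0$ we have $R=0$. At one with $S=0$ we have $\vx\in Y$,
so $x_0=0$. Thus $x_0R$ vanishes on $\cV(\vF)$.
Proposition~\ref{pro:textbook}(2) gives $SR\mid x_0R$, a contradiction.

Part (3): Since $\EF$ is squarefree, $\delta$ is the multiplicity of $S$ in
$\EF$. This is the least multiplicity of $S$ in any $\coeff(\EF,x_0^k)$. By
\eqref{eq:coeff} and part (1), $\delta=\min_k(t+\alpha_k-k)$.
\end{proof}

\subsection{Discriminants}
Finally we recover \cite[Corollary~4.17]{TWZ18}, now with $\ell=0$ and with $C$
constant.

\begin{corollary}
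Under the hypotheses of Theorem~\ref{th:main}, let
$\widetilde E=\EF/(CS^\delta)\in\Q[\vu,x_0]$. Then
\[
\discr(\Ef;p_0)\;=\;S^{(N-2(t-\delta))(N-1)}\,\discr(\widetilde E;x_0).
\]
\end{corollary}

\begin{proof}
A polynomial $h(z)$ of degree $N$ with leading coefficient $c$ and roots
$z_1,\dots,z_N$ has discriminant $c^{2N-2}\prod_{i<j}(z_i-z_j)^2$. So, for
nonzero $a$ and $b$, replacing $h(z)$ by $a\,h(bz)$ multiplies the discriminant
by $a^{2N-2}b^{N(N-1)}$. By \eqref{eq:main1} and $\ell=0$, we have
$\Ef=S^{\delta-t}\widetilde E(\vu,Sp_0)$. Take $a=S^{\delta-t}$ and $b=S$.
\end{proof}

\end{document}
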